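# Tight Bounds for Learning Bayesian Networks with an Unreliable Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the time complexity of learning a Bayesian network on $n$ vertices from a conditional independence oracle that errs on at most $k$ queries. Harviainen, Parviainen, and Sharma solved this problem in time $n^{2k+O(1)}2^{n(k+O(1))}$. We solve it in time $2^n n^{O(\log^2(k+2))}$ with no restriction on the hidden graph, so the dependence on $k$ drops from exponential to quasi-polynomial. Under the Exponential Time Hypothesis, the exponent of our precise bound is optimal up to a constant factor throughout the range of $k$. Under the same hypothesis, Markov networks admit no such algorithm: they require time $n^{\Omega(n)}$ already for $k\le n^2$.

## 1 Introduction

Bayesian networks and Markov networks describe the conditional independencies of a distribution by a directed acyclic graph (DAG) and an undirected graph, respectively. Constraint-based algorithms recover the graph from independence tests. Their classical guarantees require every test to be correct, which finite data cannot ensure.

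Harviainen, Parviainen, and Sharma (2026) modeled this difficulty with an oracle that answers up to $k$ queries wrongly, possibly adversarially. The task is to decide whether exactly one Markov equivalence class is compatible with the oracle, and if so, to find it. They solved the problem for Markov networks in time $n^{2k+O(1)}2^n$ and for Bayesian networks in time $n^{2k+O(1)}2^{n(k+O(1))}$ (their Theorems 4 and 5). They also showed that all $\binom n2 2^{n-2}$ queries may be needed. The bound for Bayesian networks is single-exponential only for constant $k$, and it is no better than trying all DAGs once $k\ge n$.

Our main result (Theorem 1) is an algorithm for Bayesian networks with running time
$$2^n\,(2n/\ell)^{O(\ell^2)},\qquad \ell=\min\{n,\lceil\log_2(2k+2)\rceil\}.$$
This is $2^{n+o(n)}$, essentially the cost of reading the oracle, for any $k=2^{o(\sqrt{n/\log n})}$. It is $2^{o(n^2)}$ for every $k=2^{o(n)}$. The algorithm first corrects all d-separations between sufficiently large sets of vertices. We prove that the remaining uncertainty is small enough for dynamic programming over vertex subsets.

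We then turn to lower bounds under the Exponential Time Hypothesis (ETH). Markov networks require time $k^{\Omega(n)}$ for $n^2\le k\le 2^n$ (Theorem 2). Thus they are the harder model when errors are frequent, although they are the easier one without errors. For Bayesian networks, the exponent $n+\ell^2\log(2n/\ell)$ is optimal up to a constant factor (Theorem 3).

**Related work.** Minimizing the violated independence constraints has been approached with answer set programming (Hyttinen et al., 2014), specialized exact search (Rantanen et al., 2018), and integer programming (Kook and Mogensen, 2026). We know of no published worst-case bound in terms of $k$ that improves on that of Harviainen et al. For an error-free oracle, Franquesa Monés et al. (2026) give upper and lower bounds on the number of tests.

Bromberg and Margaritis (2009) correct test results with the graphoid axioms, and Faller and Janzing (2026) examine which redundant tests can expose errors. Dynamic programming over subsets is standard for decomposable scores (Koivisto and Sood, 2004; Silander and Myllymäki, 2006), but the number of violated tests is not such a score. Our reductions borrow from Cygan et al. (2017) the ideas of grouping vertices and of guessing how often each value is used.

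## 2 Preliminaries

Let $V$ be a set of $n$ vertices. Logarithms are binary, and we write $W+v$ and $W-v$ for adding and removing an element. In a DAG, the *family* $\mathrm{fa}(v)$ consists of $v$ and its parents $\mathrm{pa}(v)$. Each vertex is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members, and its *sinks* are the members without a child in the set.

For distinct $x,y\in W\subseteq V$, the *query* $[xy;W]=[yx;W]$ asks whether $x$ and $y$ are independent given $W\setminus\{x,y\}$. We call $W$ its *scope*. Let $I(\mathcal Q)$ be the set of queries that the oracle $\mathcal Q$ answers with `Independent`, and let $I(D)$ be the set of queries that are (d-)separations in a graph $D$. Two DAGs are *equivalent* if these sets coincide. A graph $D$ on $V$ is a *solution* if $|I(D)\triangle I(\mathcal Q)|\le k$. The following problem is due to Harviainen et al. (2026).

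**Bayesian Network Learning with Errors ($k$-BNSL)**
*Input:* $V$, $\mathcal Q$, and $k$
*Output:* A solution DAG if solutions exist and are all equivalent; otherwise, a report of which condition fails

The problem $k$-MNSL is the same for undirected graphs.

A *statement* $(X,Y\mid S)$ consists of three disjoint sets, of which the *sides* $X$ and $Y$ are nonempty. Its *size* is $|X|+|Y|$ and its *scope* is $A=X\cup Y\cup S$. It *holds* in a graph if $S$ (d-)separates each $x\in X$ from each $y\in Y$. Its *consequences* are the queries $[xy;W]$ with $x\in X$, $y\in Y$, and $S\subseteq W\subseteq A$. Those with $W=A$ are its *top consequences*.

A statement is a *cut* of a DAG if the family of every vertex in its scope is contained in $X\cup S$ or in $Y\cup S$. The scope of a cut is ancestral. A cut remains a cut if we move a vertex from a side with at least two vertices into $S$. A sink of the scope that lies in $S$ can also be moved to a suitable side, since it belongs to no other family in the scope.

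We use two standard facts.

**(F1)** Separation and d-separation satisfy the graphoid axioms (Pearl, 1988). Hence a statement keeps holding when vertices of its sides are deleted or moved into $S$. Moreover, intersection, contraction, and weak union show that $\mathcal I=I(D)$ obeys the following rule for distinct $x,y,w\in W$:
$$\text{if }[xw;W]\in\mathcal I,\text{ then }\ [xy;W]\in\mathcal I\iff[xy;W-w]\in\mathcal I.\tag{1}$$
A set of queries obeying (1) is *closed*, and $\mathrm{cl}(\cdot)$ denotes the smallest closed superset.

**(F2)** By the moralization criterion (Lauritzen et al., 1990), every cut holds. Conversely, a statement that holds can be turned into a cut by enlarging its sides, so that the new scope is the set of ancestors of the old one. In particular, for ancestral $A$, we have $[xy;A]\in I(D)$ exactly when no vertex of $A$ has both $x$ and $y$ in its family. Also, $D$ and its restriction to an ancestral set agree on all queries within that set.

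**Lemma 1.** *All consequences of a statement lie in the closure of its top consequences. Thus the statement holds in $D$ if and only if its top consequences are in $I(D)$, and in that case all its consequences are.*

*Proof.* If $w\in Y$ and $|Y|\ge2$, rule (1) derives the top consequences of $(X,Y-w\mid S)$ from those of $(X,Y\mid S)$. The same is true for $X$. To derive $[xy;W]$, delete the vertices outside $W$ one at a time. The second claim follows from the first and (F1). ∎

An *ordered DAG* on $P\subseteq V$ comes with a topological order $v_1,v_2,\dots$. Put $P_t=\{v_1,\dots,v_t\}$ and $Z_t=P_t\setminus\mathrm{fa}(v_t)$. The *local set* $\Lambda_t$ consists of the consequences of the cut $(v_t,Z_t\mid\mathrm{pa}(v_t))$, and it is empty if $Z_t$ is. Local statements generate all d-separations (Verma and Pearl, 1988), and the next lemma records which of them are needed.

**Lemma 2.** *Let $A$ be an ancestral set of an ordered DAG $B$.*

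*(i) Let $q=[xy;A]\in I(B)$, let $t_0$ be the position of the later of $x$ and $y$, and put $q_t=[xy;A\cap P_t]$ for $t\ge t_0$. Then $q_t\in I(B)$ and $q_{t_0}\in\Lambda_{t_0}$. For $t>t_0$, a closed set containing $\Lambda_t$ contains both or neither of $q_{t-1}$ and $q_t$.*

*(ii) For every $t$, the consequences of a cut with scope $A$ lie in the closure of the queries of $I(B)$ with scope $A\cap P_t$ together with the sets $\Lambda_j$ for which $j>t$ and $v_j\in A$.*

*Proof.* No vertex of $A$ has both $x$ and $y$ in its family, which gives the first two claims of (i). Let $t>t_0$. If $v_t\notin A$, then $q_{t-1}=q_t$. Otherwise one of $x,y$, say $x$, is not a parent of $v_t$. Then $[xv_t;A\cap P_t]\in\Lambda_t$, and (1) applies. For (ii), apply this argument to each top consequence and use Lemma 1. ∎

## 3 Error correction

Let $\ell$ be as in the introduction, and put
$$\beta=\sum_{i\le\ell}\binom ni\le(en/\ell)^\ell .$$
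Then $n\le\beta$ and $2^\ell\le\beta$, and a set of $O(\ell)$ vertices can be chosen in $\beta^{O(1)}$ ways. Until the proof of Theorem 1, we assume that $\ell\le n-2$, so that $2^\ell>2k$, and that some solution $D^*$ exists.

### 3.1 Large statements

Harviainen et al. (2026, Lemma 1) obtain redundancy in Markov networks by counting the supersets of a separator. Supersets of a d-separator need not d-separate, so we use a different counting argument.

**Lemma 3.** *If a statement of size $s$ fails in a DAG or an undirected graph $D$, then at least $2^{s-2}$ of its consequences are outside $I(D)$.*

*Proof.* Take a shortest path between $X$ and $Y$ that $S$ does not block, and let $x$ and $y$ be its ends. Subpaths of an unblocked path are unblocked, so no internal vertex lies in $X\cup Y$. The path therefore stays unblocked when any subset of $(X\cup Y)\setminus\{x,y\}$ is added to $S$. ∎

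A statement is *large* if its size is at least $\ell+2$. It is *confirmed* if it is large and at most $k$ of its consequences are outside $I(\mathcal Q)$. By Lemmas 1 and 3, for every solution $D$,
$$\text{a large statement holds in }D\iff\text{it is confirmed.}\tag{2}$$

A query is *certain* if it is a consequence of a confirmed statement. Let $\mathcal C$ be the set of certain queries, and let $\mathcal C_P$ consist of those whose scope is contained in $P$.

Each certain query $[xy;W]$ is a consequence of a confirmed statement of size exactly $\ell+2$. Indeed, a surplus vertex can be moved into $S$ if it lies in $W$, and deleted otherwise. Hence $\mathcal C$ can be computed in time $2^n\beta^{O(1)}$.

### 3.2 Admissible networks

We need a quick test of whether a partial network agrees with the confirmed statements.

Call a triple $(v,a,b)$ of not necessarily distinct vertices *forbidden* if there is a confirmed statement $(X,Y\mid S)$ of size $\ell+2$, with $v$ in its scope and $a,b\notin S$, such that neither
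$$(X\cup\{a,b\},Y\mid S)\quad\text{nor}\quad(X,Y\cup\{a,b\}\mid S)$$
is confirmed. Here an expression with overlapping sides counts as not confirmed. All forbidden triples can be found in time $2^n\beta^{O(1)}$.

**Definition 3.1.** A DAG $B$ on $P\subseteq V$ is *admissible* if

- **(A1)** no triple $(v,a,b)$ with $v\in P$ and $a,b\in\mathrm{fa}(v)$ is forbidden; and
- **(A2)** every large statement that holds in $B$ is confirmed.

**Lemma 4.** *Let $B$ be a DAG on $P\subseteq V$, and let $\mu=n^2\beta^2$.*

*(i) If $B$ is the restriction of a solution to an ancestral set, then $B$ is admissible.*

*(ii) Condition (A1) implies $\mathcal C_P\subseteq I(B)$.*

*(iii) Condition (A2) implies $|I(B)\setminus\mathcal C|\le\mu$.*

*(iv) Condition (A2) holds if every cut of size $\ell+2$ whose scope has at most $\ell+2$ sinks is confirmed.*

*Proof.* (i) Condition (A2) follows from (2). For (A1), take a confirmed statement with $v$ in its scope and enlarge its sides to a cut of the solution. Any $a,b\in\mathrm{fa}(v)\setminus S$ lie on a common side of this cut. Adding them to that side of the original statement gives a confirmed statement.

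(ii) Let $q\in\mathcal C_P$. Take a confirmed statement with consequence $q$, and enlarge its sides as far as possible subject to holding in $D^*$. Call the result $(X,Y\mid S)$. Let $v\in P$ be in its scope, and let $a,b\notin S$ belong to the family of $v$ in $B$.

Suppose that neither side contains both $a$ and $b$. By maximality, some $y'\in Y$ equals $a$ or $b$, or is d-connected to one of them given $S$ in $D^*$. The same is true of some $x'\in X$. Delete vertices other than $x'$, $y'$, and $v$ from the sides until the size is $\ell+2\ge3$. The resulting statement is confirmed and shows that $(v,a,b)$ is forbidden, contrary to (A1).

Hence $(X\cap P,Y\cap P\mid S)$ is a cut of $B$. It has $q$ as a consequence, so $q\in I(B)$.

(iii) Let $q=[xy;W]\in I(B)\setminus\mathcal C$. By (F2), $q$ is a consequence of a cut with some scope $A$. Move all sinks of $A$ to the sides, obtaining $(X,Y\mid S)$. This cut still has consequence $q$, so it is not large. Thus $(X\cup Y)\setminus\{x,y\}$ and its subset $A\setminus W$ have fewer than $\ell$ elements. These two sets, $x$, and $y$ determine $q$, because $A$ is the set of ancestors of $X\cup Y$.

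(iv) First take a large cut whose scope has at most $\ell+2$ sinks. By moving vertices into $S$, we see that each top consequence is also a top consequence of a cut of size $\ell+2$ with the same scope. By Lemma 1, the large cut holds in $D^*$.

Next we show by induction on $|A|$ that if an ancestral set $A$ has at least $\ell+2$ sinks, then every $[xy;A]\in I(B)$ belongs to $I(D^*)$. If there are exactly $\ell+2$ sinks, move them to the sides of the cut $(x,y\mid A\setminus\{x,y\})$ and apply the previous paragraph.

If there are more, the induction hypothesis applies after deleting any one sink. Choose a sink $w\notin\{x,y\}$. For each $z\in A\setminus\mathrm{fa}(w)$, choose a sink $w'\notin\{w,z\}$. The cut
$$(w,\ (A-w')\setminus\mathrm{fa}(w)\mid\mathrm{pa}(w))$$
holds in $D^*$ by induction and Lemma 1. Since $z$ was arbitrary, $(w,A\setminus\mathrm{fa}(w)\mid\mathrm{pa}(w))$ holds in $D^*$. One of $x,y$, say $x$, is not a parent of $w$, so $[xw;A]\in I(D^*)$. Induction gives $[xy;A-w]\in I(D^*)$, and (1) gives $[xy;A]\in I(D^*)$.

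Thus every large cut of $B$ holds in $D^*$. Condition (A2) follows from (F2) and (2). ∎

An ancestral set is determined by its sinks. By part (iv), admissibility can therefore be tested in time $\beta^{O(1)}$ once the forbidden triples are known.

### 3.3 Signatures

Let $r=2\ell+1$. The *signature* of a DAG $B$ on $P$ is
$$\Sigma(B)=\{[xy;W]\in I(B):|P\setminus W|\le r\}.$$
It can be computed in time $\beta^{O(1)}$. Signatures will be the states of the dynamic program.

**Lemma 5.** *If two DAGs on $P$ have the same signature, they still do after the same new vertex, with the same parents, is appended to both.*

*Proof.* A query in the new signature of one DAG is a consequence of a cut whose scope $A$ satisfies $|P\setminus A|\le r$. By Lemma 2(ii), it lies in the closure of the old signature and the local set of the new vertex. Both sets consist of d-separations of the other extended DAG too. ∎

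The next lemma is the source of the running time.

**Lemma 6.** *The admissible DAGs on a fixed set $P$ have $\beta^{O(\ell)}$ distinct signatures.*

*Proof.* Fix an admissible ordered DAG $B$ on $P$. We construct a set $\mathcal G\subseteq I(B)$ with $\Sigma(B)\subseteq\mathrm{cl}(\mathcal C_P\cup\mathcal G)$. This closure is contained in $I(B)$ by Lemma 4(ii), so $\mathcal G$ determines $\Sigma(B)$. It then suffices to show that only $\beta^{O(\ell)}$ sets $\mathcal G$ arise.

Call $[xy;A]\in\Sigma(B)$ *basic* if $A$ is ancestral. By (F2) and Lemma 1, we only need to derive the basic queries. For a basic query $q$, we use the notation $t_0$ and $q_t$ of Lemma 2.

Call $v$ *heavy* if at most $\ell$ vertices of $P$ are neither parents nor descendants of $v$. If $v$ is not heavy, the statement that its parents d-separate it from all such vertices is large, and hence confirmed. The local set of $v$ is then contained in $\mathcal C_P$, whichever topological order is used. If $v_t$ is heavy, then $|Z_t|\le\ell$.

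*Step 1: the last vertices.* Put $u=\max\{0,|P|-r-\ell-1\}$. Include $\Lambda_t$ in $\mathcal G$ for each heavy $v_t$ with $t>u$. Each of these $O(\ell)$ sets is determined by $v_t$, $Z_t$, and $P\setminus P_t$, so together they can be chosen in $\beta^{O(\ell)}$ ways.

Let $h\le u$ be the largest index such that $v_h$ is heavy, with $h=0$ if there is none. Now $\mathcal C_P\cup\mathcal G$ contains $\Lambda_t$ for every $t>h$. By Lemma 2(i), it derives every basic query with $t_0>h$. For each other basic query $q$, it suffices to derive $q_h$. If all these queries $q_h$ are certain, we are done.

*Step 2: describing $P_h$.* Otherwise, fix a basic query $q=[xy;A]$ with $t_0\le h$ and $q_h\notin\mathcal C$. We have $\Lambda_t\subseteq\mathcal C_P$ for $h<t\le u$. Using Lemma 2(i) backward from $u$ to $h$, we obtain
$$q_h\in\mathrm{cl}(\mathcal C_P\cup\{q_u\})\setminus\mathcal C\subseteq I(B)\setminus\mathcal C .$$
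The middle set depends on $B$ only through $q_u$, and it has at most $\mu$ elements by Lemma 4(iii). The scope of $q_u$ omits $O(\ell)$ vertices of $P$, so $q_u$ has $\beta^{O(1)}$ possible values, and hence so does $q_h$. The set $P_h$ consists of the scope of $q_h$ and at most $r$ other vertices. Thus $P_h$ has $\beta^{O(1)}$ possible values, however far $h$ is from the end of the order.

*Step 3: the ancestors of $v_h$.* Let $H$ be the set of ancestors of $v_h$. As $v_h$ is heavy, $|P_h\setminus H|\le\ell$. At least $r+\ell+1$ vertices follow $v_h$, and more than $r$ of them are its descendants. The scope of any basic query therefore contains a descendant of $v_h$, and hence contains $H$.

Reorder $P_h$ topologically so that $H$ comes first. Include in $\mathcal G$ the new local sets of the heavy vertices of $P_h\setminus H$. Given $P_h$, there are $\beta^{O(\ell)}$ possibilities for these sets and $H$.

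Also include all queries of $I(B)\setminus\mathcal C$ with scope $H$. Each has the form $[zy;H]$ with $z\in H\setminus\mathrm{fa}(v_h)$, which leaves at most $\ell$ vertices $z$. Let $N_z=\{y:[zy;H]\in I(B)\}$. If $|N_z|>\ell$, then $(z,N_z\mid H\setminus(N_z+z))$ is large and holds in $B$, so all these queries for $z$ are certain. The included queries are thus specified by at most $\ell$ vertices $z$ with sets $N_z$ of size at most $\ell$. This again gives $\beta^{O(\ell)}$ possibilities.

Finally, apply Lemma 2(ii) to the new order with $t=|H|$. It shows that $q_h\in\mathrm{cl}(\mathcal C_P\cup\mathcal G)$ for every basic query $q$ with $t_0\le h$. ∎

## 4 Learning by dynamic programming

We now compute the distance to the oracle from the signatures of the prefixes. Let $D$ be an ordered DAG on $V$, and let $B_t$ be its restriction to $P_t$. A query with scope $W$ is *due* at the least $t$ such that $|P_t\setminus W|=r$, or at $n$ if there is no such $t$. Define
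$$\mathcal J_t=\{q\in\mathrm{cl}(\mathcal C\cup\Sigma(B_t))\setminus\mathcal C:\ q\text{ is due at }t\}.$$
These sets are pairwise disjoint, and $\mathcal J_t$ depends only on $P_t$, $v_t$, and $\Sigma(B_t)$.

The *record* of $B_t$ is $\mathcal R_t=\mathcal J_1\cup\dots\cup\mathcal J_t$. Its *score* is
$$|(\mathcal C\cup\mathcal R_t)\triangle I(\mathcal Q)|=|\mathcal C\triangle I(\mathcal Q)|+\sum_{j\le t}\bigl(|\mathcal J_j\setminus I(\mathcal Q)|-|\mathcal J_j\cap I(\mathcal Q)|\bigr).\tag{3}$$

**Lemma 7.** *Let $D$ be an ordered DAG on $V$ that satisfies (A1) and has $\Lambda_j\subseteq\mathcal C$ whenever $|Z_j|>\ell$. If $D$ is a solution, or if its score is at most $k$, then $I(D)=\mathcal C\cup\mathcal R_n$.*

*Proof.* Lemma 4(ii) and the closedness of $I(D)$ give $\mathcal C\cup\mathcal R_n\subseteq I(D)$.

Let $q=[xy;W]$ be a consequence of a cut of size at most $\ell+2$ with scope $A$, so that $|A\setminus W|\le\ell$. We claim that $q\in\mathcal C\cup\mathcal R_n$. Let $q$ be due at $t$. If $t=n$, then $q\in\Sigma(B_n)$ and the claim holds. Otherwise $|P_t\setminus W|=r$, and so
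$$\ell<|P_t\setminus A|\le r .$$
By the upper bound, the queries of $I(D)$ with scope $A\cap P_t$ belong to $\Sigma(B_t)$. Every $v_j\in A$ with $j>t$ has $Z_j\supseteq P_t\setminus A$, so the lower bound gives $\Lambda_j\subseteq\mathcal C$. Lemma 2(ii) proves the claim.

If the score is at most $k$, the claim shows that every cut of size $\ell+2$ is confirmed, and (A2) follows from Lemma 4(iv). If $D$ is a solution, (A2) holds by (2). Now every query in $I(D)$ is a consequence of some cut. The query is certain if that cut is large, and it is covered by the claim otherwise. ∎

We also need a short list of parent sets. For $v\in P$, let $\mathcal Z(P,v)$ contain all subsets of $P-v$ with at most $\ell$ elements, and one further set: the union of all $Y\subseteq P-v$ such that $|Y|=\ell+1$ and $(v,Y\mid P\setminus(Y+v))$ is confirmed.

In an ordered solution, $(v_t,Y\mid P_t\setminus(Y+v_t))$ holds exactly when $Y\subseteq Z_t$. By (2), we thus always have $Z_t\in\mathcal Z(P_t,v_t)$.

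**Theorem 1.** *$k$-BNSL can be solved deterministically in time $2^n(2n/\ell)^{O(\ell^2)}$, where $\ell=\min\{n,\lceil\log(2k+2)\rceil\}$. In particular, it can be solved in time $2^nn^{O(\log^2(k+2))}$.*

*Proof.* If $\ell>n-2$, try all DAGs in time $2^{O(n^2)}$. Otherwise compute $\mathcal C$, $\mathrm{cl}(\mathcal C)$, and the forbidden triples, and store the empty DAG. Then process the nonempty sets $P\subseteq V$ by increasing size as follows.

1. For each $v\in P$, each ordered DAG stored for $P-v$, and each $Z\in\mathcal Z(P,v)$, form a candidate $B$ by appending $v$ with parents $P\setminus(Z+v)$.
2. Discard $B$ if it is not admissible or if $|\mathrm{cl}(\mathcal C\cup\Sigma(B))\setminus\mathcal C|>\mu$.
3. For each signature, retain one candidate per record. Among these, store two with the lowest scores, or the only one if there is just one.

Finally, compute directly the distance to $\mathcal Q$ of every DAG stored for $V$. Answer according to whether the solutions among them represent zero, one, or several equivalence classes.

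*Running time.* Suppose that a solution exists. By Lemma 6, each $P$ has $\beta^{O(\ell)}$ candidates. We compute the closure in step 2 by starting from the table of $\mathrm{cl}(\mathcal C)$, adding queries one at a time, and stopping when the limit is exceeded. Each query occurs in $O(n)$ instances of (1), and $\mathrm{cl}(\mathcal C)\setminus\mathcal C\subseteq I(D^*)\setminus\mathcal C$ has at most $\mu$ elements. Records have at most $n\mu$ elements. Each candidate therefore takes time $\beta^{O(1)}$, and the total is $2^n\beta^{O(\ell)}$.

If this time bound is exceeded, we stop and report that no solution exists. Together with the final verification, this makes the answer correct on instances without a solution.

*Correctness.* Let $m=1$ if there is exactly one class of solutions, and let $m=2$ if there are more. We show by induction on $t$ that there are $m$ pairwise inequivalent ordered solutions whose prefixes of length $t$ are stored. This is clear for $t=0$, and the case $t=n$ proves the theorem.

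Let $D$ be one of the solutions given by the hypothesis for $t-1$. Its prefix $B_t$ is generated in step 1. It survives step 2 by Lemma 4, since $\mathrm{cl}(\mathcal C\cup\Sigma(B_t))\subseteq I(D)$. By Lemma 7, the score of $D$ is at most $k$.

Let $B'$ be a stored DAG on $P_t$ with the same signature as $B_t$, with record $\mathcal R'$, and with score no larger than that of $B_t$. Form $D'$ by appending $v_{t+1},\dots,v_n$ to $B'$ with their parents from $D$. By Lemma 5, $D'$ and $D$ have the same sets $\mathcal J_j$ for $j>t$. By (3), the score of $D'$ is at most $k$.

Each family and each local statement of $D'$ comes from one of the admissible DAGs $B'$ and $D$. Hence Lemma 7 applies to $D'$. It shows that $D'$ is a solution and that $I(D')$ is the disjoint union
$$I(D')=\mathcal C\cup\mathcal R'\cup\mathcal J_{t+1}\cup\dots\cup\mathcal J_n .\tag{4}$$

If some stored DAG on $P_t$ has the signature and the record of $B_t$, then (4) gives a solution equivalent to $D$ whose prefix of length $t$ is stored. We replace $D$ by this solution. Otherwise, step 3 has stored two DAGs with this signature, distinct records, and no larger scores. By (4), they extend to two inequivalent solutions, which by themselves establish the claim for $t$. ∎

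## 5 Lower bounds

We use two standard consequences of ETH. First, there are constants $c,\varepsilon>0$ such that 3-SAT with $N$ variables, each occurring in at most $c$ clauses, cannot be solved in time $O(2^{\varepsilon N})$ (Impagliazzo et al., 2001). Second, the same holds, for some $\varepsilon>0$, for 3-coloring graphs with $N$ vertices and maximum degree four (Cygan et al., 2017).

To cover all ranges of $k$, we consider instances with $k\le2^{\lambda(n)}$. Here $\lambda$ is a *budget function*: an integer function, computable in polynomial time, that satisfies $1\le\lambda(n)\le n$ and $\lambda(n+1)-\lambda(n)\in\{0,1\}$ for all large $n$.

Both reductions pass through the following *selection problem*. We are given a bipartite graph with sides $L,R$ and edge set $F$, an integer $\alpha\le|F|$, and a set of *conflicts*, each a pair of edges with a common endpoint. The question is whether there is a conflict-free set of $\alpha$ edges. Note that a set $M\subseteq F$ containing $c(M)$ conflicts has a conflict-free subset of size at least $|M|-c(M)$.

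The next lemma allows a reduction to leave some queries unanswered.

**Lemma 8.** *Let $\mathcal Q_0$ be an oracle on a set $V_0$ of $n-1$ vertices, let $\mathcal E$ be a set of queries on $V_0$, and suppose that $k=|\mathcal E|+2k_0<2^{n-2}$. There is an oracle $\mathcal Q$ on $n$ vertices that has a solution if and only if some graph on $V_0$ disagrees with $\mathcal Q_0$ on at most $k_0$ queries outside $\mathcal E$. This holds both for DAGs and for undirected graphs.*

*Proof.* Add a vertex $o$, and answer every query $[ox;W]$ with `Independent`. For $W\subseteq V_0$, answer $[xy;W]$ as $\mathcal Q_0$ does. Give $[xy;W+o]$ the opposite answer if $[xy;W]\in\mathcal E$, and the same answer otherwise.

An edge at $o$ causes $2^{n-2}$ disagreements, so $o$ is isolated in every solution. A graph in which $o$ is isolated answers $[xy;W]$ and $[xy;W+o]$ alike. Its distance to $\mathcal Q$ is therefore $|\mathcal E|$ plus twice the number of disagreements with $\mathcal Q_0$ outside $\mathcal E$. ∎

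### 5.1 Markov networks

**Theorem 2.** *$k$-MNSL can be solved in time $(2n/\ell)^{O(n\ell)}$. Under ETH, for every budget function $\lambda\ge\lfloor2\log n\rfloor$, the instances with $k\le2^\lambda$ cannot be solved in time $2^{o(n\lambda)}$.*

*Proof.* Equivalence (2) also holds for undirected graphs. The set of non-neighbors of a vertex $v$ in a solution thus belongs to $\mathcal Z(V,v)$. Checking the at most $(\beta+1)^n$ resulting graphs gives the upper bound.

For the lower bound, take a 3-SAT formula as above, with no variable repeated in a clause. Let $\delta>0$ be a small constant, put $d=\lfloor\delta\lambda(n)\rfloor$, and choose the least $n$ with $\delta nd\ge N$. Then $n\lambda=O(N)$.

Greedily color the variables with $O(1)$ colors so that variables in a common clause differ. Split the color classes into blocks of at most $d$ variables, which form $L$. Then color the clauses with $O(d)$ colors so that clauses meeting a common block differ. Split these classes into blocks of at most $d$ clauses, which form $R$. There are $O(N/d+d)=O(\delta n)$ blocks, which is at most $n-1$ for small $\delta$.

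Each occurrence of a literal gives an edge of $F$ between the blocks of its variable and its clause. The colorings make these edges distinct, and the maximum degree is $\Delta=O(d)$. Two occurrences conflict if they lie in the same clause or are opposite literals. With $\alpha$ equal to the number of clauses, this selection instance is positive exactly when the formula is satisfiable.

Pad $L\cup R$ to a set $V_0$ of $n-1$ vertices. For $M\subseteq F$, let $G_M$ be the complete graph on $V_0$ with $M$ removed. The *test* of an edge $ab\in F$ is $[ab;V_0]$, and the test of a conflict $\{xy,xz\}$ is $[xy;V_0-z]$. Let $\mathcal Q_0$ answer `Independent` exactly on the edge tests. Let $\mathcal E$ consist of the queries in $I(G_F)$ that are not tests, and put $k_0=|F|-\alpha$.

Suppose that $M$ is conflict-free and $|M|=\alpha$. No conflict test is a separation of $G_M$, since $G_M$ contains the edge $xy$ or the path $x,z,y$. As $I(G_M)\subseteq I(G_F)$, the only disagreements outside $\mathcal E$ are the $k_0$ tests of the edges in $F\setminus M$.

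Conversely, suppose that $G$ has at most $k_0$ disagreements outside $\mathcal E$. Let $M$ be the set of edges of $F$ whose tests are in $I(G)$. By (1), the test of every conflict within $M$ is in $I(G)$ too. Hence $|F|-|M|+c(M)\le k_0$, and the selection instance is positive.

If $[xy;W]\in I(G_F)$, then $xy\in F$, and every other vertex outside $W$ is joined to $x$ or $y$ by an edge of $F$. Thus $|\mathcal E|\le|F|4^\Delta$, and
$$k=|\mathcal E|+2k_0\le n2^{O(d)}\le2^{\lambda-3}$$
for small $\delta$ and large $n$. The oracle of Lemma 8 can be evaluated in polynomial time, and $k$ can be computed in time $2^{O(n)}=2^{o(N)}$. An algorithm with running time $2^{o(n\lambda)}$ would therefore decide the formula in time $2^{o(N)}$. ∎

For example, with $k\le n^2$, Bayesian networks can be learned in time $2^{n+O(\log^3n)}$, whereas ETH rules out time $n^{o(n)}$ for Markov networks.

### 5.2 Bayesian networks

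**Theorem 3.** *Under ETH, for every budget function $\lambda$, the instances of $k$-BNSL with $k\le2^\lambda$ cannot be solved in time $2^{o(n+\lambda^2\log(2n/\lambda))}$.*

The proof is in Appendix A. The construction has $\Theta(\lambda)$ vertices that each omit $O(\lambda)$ parents, and each omission encodes $\Theta(\log(2n/\lambda))$ bits of a 3-coloring. The omitted arcs also create unintended d-separations, which range over too many queries to be covered by Lemma 8. We outweigh them by adding sinks that multiply the intended queries much more than the unintended ones.

## 6 Concluding Remarks

Under ETH, learning a Bayesian network with $k$ oracle errors has complexity $2^{\Theta(n+\ell^2\log(2n/\ell))}$, where $\ell$ is essentially $\log k$. Single-exponential time is thus possible when $\log k=O(\sqrt{n/\log n})$, and impossible when $\log k=\omega(\sqrt{n/\log n})$.

For Markov networks with $k\ge n^2$, a factor of $\log(2n/\ell)$ remains between the exponents of our bounds. Moreover, our lower bounds use instances that may have no solution or many. We leave open whether learning becomes easier when the hidden graph is promised to be at distance more than $2k$ from all inequivalent graphs.

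## References

- F. Bromberg and D. Margaritis. Improving the reliability of causal discovery from small data sets using argumentation. *JMLR*, 10:301–340, 2009.
- M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 64(3), 2017. arXiv:1602.05016.
- P. M. Faller and D. Janzing. On different notions of redundancy in conditional-independence-based discovery of graphical models. *AISTATS*, 2026. arXiv:2502.08531.
- M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.
- J. Harviainen, P. Parviainen, and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.
- A. Hyttinen, F. Eberhardt, and M. Järvisalo. Constraint-based causal discovery: Conflict resolution with answer set programming. *UAI*, 2014.
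- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63(4):512–530, 2001.
- M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *JMLR*, 5:549–573, 2004.
- L. Kook and S. W. Mogensen. Exact graph learning via integer programming. arXiv:2601.20589, 2026.
- S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.
- J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
- K. Rantanen, A. Hyttinen, and M. Järvisalo. Learning optimal causal graphs with exact search. *PGM*, 2018.
- T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. *UAI*, 2006.
- T. Verma and J. Pearl. Causal networks: Semantics and expressiveness. *UAI*, 1988.

## A Proof of Theorem 3

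Suppose that such an algorithm exists. With $k=0$ and an oracle that always reports dependence, it must read every query, since changing an unread answer would invalidate its output. Its running time is thus $2^{\Omega(n)}$, which forces $n=o(\lambda^2\log(2n/\lambda))$. Hence $\lambda\ge n^{1/3}$ for large $n$, and the running time is $2^{o(\lambda^2\log(2n/\lambda))}$.

Fix a small constant $\delta>0$ and put
$$d=\lfloor\delta\lambda\rfloor,\qquad s=\lfloor\tfrac13\log_6(n/d)\rfloor,\qquad m=6^s,\qquad\gamma=10d+10 .$$
Given a graph with $N$ vertices and maximum degree four, choose the least $n$ with $d^2s\ge N$. We may assume that $N$, and hence $n$, is large. Then $d^2s\le3N$, $\lambda^2\log(2n/\lambda)=O(N)$, and $m\le\gamma$. Also, $2^\gamma$ exceeds any fixed polynomial in $n$.

### From coloring to selection

Greedily 5-color the graph, and split the color classes into at most $d+5$ *blocks* of at most $ds$ vertices each. Split the edges between each pair of blocks into *packets* of $s$ edges, with at most one smaller packet per pair. Each block meets at most $5d+5$ packets. We can therefore greedily assign each packet one of $\gamma$ *types* so that packets sharing a block have different types.

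Each packet is a bipartite graph with at least one and at most $m$ proper 3-colorings. List these colorings, with repetitions, under the numbers $1,\dots,m$.

Divide the packets of each type into *groups* of $m$, with at most one smaller group per type. There are at most $2\gamma^2/m$ groups. For a group of $j$ packets, guess a nondecreasing sequence of $j$ numbers from $\{1,\dots,m\}$. Each group has at most $4^m$ such sequences, so there are at most $16^{\gamma^2}$ guesses in total.

For each guess we build a selection instance. Let $R$ be the set of blocks, and let $L=\{1,\dots,\gamma\}\times\{1,\dots,m\}$. The vertex $(c,i)$ has type $c$. For each packet of type $c$ and each position $i$ in the sequence of its group, join $(c,i)$ to both blocks of the packet. These two edges represent the coloring of the packet whose number is in position $i$. The conflicts are as follows.

- Two edges at a block conflict if they belong to the same packet, or if their colorings disagree on a vertex.
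- Two edges at a vertex of $L$ conflict if they belong to different packets of the same group.

Let $\alpha$ be twice the number of packets.

Given a proper 3-coloring, guess for each group the sorted numbers of the colorings of its packets. Assigning distinct positions to the packets accordingly gives $\alpha$ edges without conflicts.

Conversely, a conflict-free set of $\alpha$ edges contains exactly one edge for each packet at each of its blocks. Different packets of a group use disjoint sets of positions, and there are as many positions as packets. Both edges of a packet therefore use the same position. The selected colorings agree at every block, so they combine into a proper 3-coloring.

### From selection to an oracle

Let $T$ be a vector space over $\mathbb F_2$ with $g$ elements, where $32\gamma\le g<64\gamma$. We have $\gamma m=O(\delta^{2/3}n)$ and $|R|+g=O(\delta n)$. For small $\delta$, we can thus pad $L$ with vertices of type 1, incident to no edge of $F$, so that $V_0=L\cup R\cup T$ has $n-1$ elements.

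Identify the types with distinct vectors whose first coordinate is 1. Any three such vectors are linearly independent, as in the usual construction of three-wise independent bits. For $U\subseteq L$, let $T(U)$ be the set of vectors orthogonal to all types occurring in $U$. Then $|T(\{a\})|=g/2$ for every $a\in L$. Moreover, $|T(U)|\ge g/4$ if $|U|\le2$, and $|T(U)|\le g/8$ if $U$ contains three types.

For $M\subseteq F$, let $D_M$ be the DAG on $V_0$ that consists of

- a fixed complete DAG on $L$;
- the arcs $a\to b$ for all $a\in L$ and $b\in R$ with $ab\notin M$;
- all arcs from $R$ to $T$; and
- the arcs $a\to\tau$ for all $a\in L$ and $\tau\in T\setminus T(\{a\})$.

Put $A_0=L\cup R\cup\{0\}$, where $0\in T$, and let $\omega=2^{g/4-1}$. Each edge and each conflict receives $\omega$ *tests*:

- For $ab\in F$, take the queries $[ab;A_0\cup T']$ for $\omega$ distinct sets $T'\subseteq T(\{a\})-0$.
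- For a conflict $\{xy,xz\}$, take the queries $[xy;(A_0-z)\cup T']$ for $\omega$ distinct sets $T'\subseteq T(L\cap\{x,y,z\})-0$.

In each case we use all subsets of some fixed $g/4-1$ permitted vectors. The tests are distinct, and none is in $I(D_\emptyset)$.

Let $\mathcal Q_0$ answer `Independent` exactly on $I(D_\emptyset)$ and on the edge tests. Let $\mathcal E$ consist of the queries whose conditioning set $S$ satisfies $|L\setminus S|\le2$ and that are neither tests nor in $I(D_\emptyset)$. Put
$$k_0=\omega(|F|-\alpha+1)-1 .$$
We show that the selection instance is positive if and only if some DAG on $V_0$ has at most $k_0$ disagreements with $\mathcal Q_0$ outside $\mathcal E$.

### A conflict-free set gives a DAG

Let $M$ be conflict-free with $|M|=\alpha$. By (F2), the tests of an edge are in $I(D_M)$ exactly when the edge is in $M$. The edge tests thus contribute $\omega(|F|-\alpha)$ disagreements.

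No test of a conflict $\{xy,xz\}$ is in $I(D_M)$. This is clear if $xy\notin M$. Otherwise $xz\notin M$, and there is an unblocked path. If $x\in R$, it consists of the arc between $y$ and $z$ followed by $z\to x$. If $x\in L$, it is $x\to z\to0\leftarrow y$.

Since $I(D_\emptyset)\subseteq I(D_M)$, any other disagreement outside $\mathcal E$ is a query in $I(D_M)\setminus I(D_\emptyset)$ whose conditioning set $S$ leaves a set $U=L\setminus S$ of at least three vertices. Extend this query to a cut $(X,Y\mid S)$ of $D_M$. As $L$ is complete, its vertices meet only one side, say $X$. Add to $X$ all vertices of $L\cup R$ outside the scope. The result is still a cut, and $U\subseteq X$.

If $Y\cap R$ were empty, this would also be a cut of $D_\emptyset$. Hence there is some $b\in Y\cap R$. It has no parent in $U$, so $ab\in M$ for all $a\in U$. As $M$ has at most one edge of each type at $b$, the set $U$ contains three types and is one of at most $\gamma2^\gamma$ possible sets.

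Every $\tau\in S\cap T$ has the parent $b\in Y$, and hence no parent in $U$. Thus $S\cap T\subseteq T(U)$. Counting the choices of the two endpoints, $U$, $S\cap R$, and $S\cap T$, the number of these queries is at most
$$n^2\cdot\gamma2^\gamma\cdot2^\gamma\cdot2^{g/8}<\omega,$$
since $g/8\ge4\gamma$. In total, $D_M$ has at most $k_0$ disagreements outside $\mathcal E$.

### A DAG gives a conflict-free set

Let $D$ be any DAG on $V_0$ with at most $k_0$ disagreements outside $\mathcal E$. For $a\in L$, the statement
$$(a,\ T(\{a\})\mid(L\cup R)-a)$$
is a cut of $D_\emptyset$. Its consequences are therefore outside $\mathcal E$ and are answered with `Independent`. If it failed in $D$, Lemma 3 would give at least $2^{g/2-1}>k_0$ disagreements. Hence it holds in $D$.

Applying (1) once for each element of $T'$, we obtain
$$[ab;A_0\cup T']\in I(D)\iff[ab;A_0]\in I(D)\tag{5}$$
for all $b\in R$ and $T'\subseteq T(\{a\})-0$.

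Let $M=\{ab\in F:[ab;A_0]\in I(D)\}$. By (5), all $\omega$ tests of each edge in $F\setminus M$ are disagreements. By (5) and (1), all $\omega$ tests of each conflict within $M$ lie in $I(D)$, so they are disagreements too. Thus $\omega(|F|-|M|+c(M))\le k_0$. This gives $|M|-c(M)\ge\alpha$, so the selection instance is positive.

### Running time

For small $\delta$,
$$k=|\mathcal E|+2k_0\le n^42^{\gamma+g}+2\omega n^2\le2^{66\gamma}\le2^{\lambda-3}.$$
Lemma 8 therefore turns each guess into an instance of $k$-BNSL with $k\le2^\lambda$. Its oracle can be evaluated in polynomial time, and $k$ can be computed in time $2^{O(\gamma)}$. The input graph is 3-colorable exactly when one of these instances has a solution.

The assumed algorithm handles each instance in time $2^{o(N)}$. The number of guesses is at most $16^{\gamma^2}\le2^{CN/s}$ for an absolute constant $C$. Since $s\ge\lfloor\frac13\log_6(1/\delta)\rfloor$, we can choose $\delta$ so that $C/s\le\varepsilon/2$. We then decide 3-colorability in time $O(2^{\varepsilon N})$, contradicting ETH. ∎
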